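# Convex semi-infinite programming with branch-and-bound separation: the cost of solving versus the cost of verifying

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex Semi-Infinite Programming (SIP), one branch-and-bound separation can cost exponentially more than verifying the feasibility of the optimal solution. We show that the whole problem can nevertheless be solved at a cost nearly linear in that of this verification. We assume that the branching tree does not depend on the decision vector $x\in\mathbb R^m$, and that the node bounds are convex and Lipschitz in $x$ and nonincreasing along branches. Suppose that some point can be verified with $T$ nodes. We give a randomized algorithm, knowing neither this point nor $T$, that finds with high probability a certified point as good up to $\epsilon$ in objective and feasibility. It uses $\tilde O(m^2T+m^3\log(1/\epsilon))$ node evaluations. In the same oracle model, $\tilde\Omega(m^2T)$ evaluations are necessary on instances with $\epsilon=m^{-\Theta(m)}$ and $T$ up to $e^{\Theta(m)}$. For polynomially small $\epsilon$, our lower bound is $\tilde\Omega(mT)$. If the verification may use a branching rule that depends on $x$, no bound polynomial in $m$, $T$ and $1/\epsilon$ is possible in this model.

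**Keywords:** Semi-Infinite Programming, Separation problem, Branch-and-bound, Oracle complexity

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\ F(x)\quad\text{s.t.}\quad G(x,y)\le0\quad\forall y\in\mathcal Y,\tag{SIP}$$

where $\mathcal X\subset\mathbb R^m$ and $\mathcal Y$ are compact, and $G$ is continuous and convex in $x$. The separation problem $\phi(x)=\max_{y\in\mathcal Y}G(x,y)$ may be nonconvex, and is then usually solved by branch-and-bound.

To lighten this step, Oustry and Cerulli [1] use an oracle with relative gap $\delta<1$. With it, they prove an $O(1/k)$ rate for the Cutting-Planes (CP) algorithm [2] when $F$ is strongly convex. They also prove the convergence of the Inner-Outer Approximation (IOA) algorithm of [3] when separation is a Quadratically Constrained Quadratic Program (QCQP).

These results do not control the cost of an oracle call, as a variant of Jeroslow's example [4] shows. Take an odd $n\ge3$, $\mathcal Y=\{0,1\}^n$, $\mathcal X=[0,1]\times[-1,1]$, $F(x)=\|x-(1,1)\|^2$ and

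$$G(x,y)=x_1\Big(n+1-4n\big(\textstyle\sum_iy_i-\frac n2\big)^2\Big)+x_2 .$$

Then $\phi(x)=x_1+x_2$. The optimal solution is $0$, and the continuous relaxation verifies it at the root. At the first CP iterate $(1,1)$, a $\delta$-oracle must prove an upper bound below $4$. Every node with fewer than $n/2$ fixed variables has bound $n+2$, so this call needs more than $2^{n/2}$ nodes.

We therefore count branch-and-bound nodes over the whole run, in the following setting.

**Assumption 1.** The set $\mathcal X$ is convex, lies in the unit ball, contains a ball of radius $r$, and has a separation oracle. On $\mathcal X$, the function $F$ is convex and $1$-Lipschitz, satisfies $|F|\le1$, and has a first-order oracle.

**Assumption 2.** An infinite rooted binary tree, independent of $x$, is given. Each node $v$ has a cell $\mathcal Y_v$ and a bound $U_v$, such that:

- the cell of the root is $\mathcal Y$, and each cell is covered by the cells of its two children;
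- $U_v$ is convex and $1$-Lipschitz on $\mathcal X$, or identically $-\infty$;
- $G(x,y)\le U_v(x)$ for all $x\in\mathcal X$ and $y\in\mathcal Y_v$;
- $U_{v'}\le U_v$ on $\mathcal X$ whenever $v'$ is a child of $v$.

Other radii and Lipschitz constants are handled by rescaling. A finite tree is extended by repeating its terminal nodes. A *node evaluation* returns $U_v(x)$ and a subgradient, for a chosen node $v$ and a chosen $x\in\mathcal X$. To prove $\phi(x)\le\sigma$, branch-and-bound evaluates exactly

$$T_\sigma(x)=1+2\,\big|\{v:U_v(x)>\sigma\}\big|$$

nodes. We call this number the *verification cost* of $x$ at level $\sigma$.

Inexact separation is also studied in [5, 6], where the lower-level solver is a black box. Closer to our setting, interval methods [7], adaptive convexification [8] and simplicial methods for copositive programs [9] refine a single partition of $\mathcal Y$. Such methods are proved to converge. By Helly's theorem, splitting only the cells of an optimal basis keeps the partition of size $O(mT)$. However, this may take about $T$ master problems with up to $mT$ constraints each, which gives a bound quadratic in $T$.

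Results for finitely many constraints [10, 11] depend on the length of a list of constraints fixed in advance. Bachoc, Cesari and Gerchinovitz [12] characterize the instance-dependent cost of certifying one Lipschitz maximization, which here corresponds to a fixed $x$. Fomin and Gasnikov [13] avoid accurate inner solves in convex-concave saddle-point problems. We know of no earlier bound on the total separation work in (SIP) that is nearly linear in the verification cost of the solution.

Write $L=\ln(150/(r\epsilon))$. This paper makes three contributions.

1. Under Assumptions 1–2, a randomized algorithm competes, up to $\epsilon$, with any point of verification cost $T$ using $O(m^2(T+mL)\log^2(mTL))$ node evaluations (Theorem 4). It needs no strong convexity, no constraint qualification, and no bound on the verification cost of other points.
2. Every randomized algorithm needs $\Omega(m^2T/\log(mT))$ node evaluations on a family of instances with $\epsilon=m^{-2m-4}$ (Theorem 6). The two bounds match up to a factor $O(\log^3T)$ for $m^2\log m\le T\le e^{cm}$, where $c>0$ is a constant. For $\epsilon=m^{-12}$, we only obtain $\Omega(mT/\log(mT))$.
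3. If the verification may branch according to $x$, then $2^{\Omega(\sqrt m)}$ node evaluations may be needed although $T=O(\sqrt m)$ (Theorem 7).

## 2 Complexity of a single-tree algorithm

The algorithm never solves a separation problem. At each step it evaluates at most one leaf of a growing tree. If the bound is too large, it splits the leaf and cuts with the subgradient, as if the bound were a true constraint. Such a cut can exclude a point $x^*$ only if the verification of $x^*$ also splits this leaf, so few cuts are false.

Subsection 2.1 gives a localization method that tolerates false cuts. Subsection 2.2 gives the algorithm and its rule for choosing leaves. Throughout, $d=m+2$.

### 2.1 Localization with false cuts

Let $\eta=1/(5d)$. We maintain a matrix $A$ and a vector $z$, starting from $A=I_d$ and $z=0$. A *cut* is a nonzero $g\in\mathbb R^d$ with $g^\top A^{-1}z\le0$. To apply it, we set

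$$a=\frac{g}{\sqrt{g^\top A^{-1}g}},\qquad A\leftarrow A+\eta\,aa^\top,\qquad z\leftarrow(1-\eta^2)z+\eta a .\tag{1}$$

This update is a variant of the rescaled and second-order perceptrons [14, 15]. Search with false answers is a classical subject; see [16] and, in higher dimension, [17]. We need the following form, which also counts the cuts lying in a subspace.

**Lemma 1.** *Let $\mathcal B\subset\mathbb R^d$ be a ball with center $u^\circ$ and radius $\varrho$, such that $\ln(1+\|u^\circ\|/\varrho)\le L-1$. Call a cut $g$ false if $g^\top u<0$ for some $u\in\mathcal B$. Suppose that a finite sequence of cuts contains at most $E$ false ones. Then each subspace of dimension $p\ge1$ contains at most $2p(4E+10dL)$ terms of the sequence.*

*Proof.* See Appendix A.1. ∎

### 2.2 The single-tree algorithm

We work with the cone $\mathcal C=\{\lambda(x,t,1):\lambda>0,\ x\in\mathcal X,\ F(x)\le t\}$. When $w=A^{-1}z\notin\mathcal C$, we obtain a *domain cut* as follows. If $w_d\le0$, it is $(0,0,1)$. Otherwise, write $w=w_d(x,t,1)$.

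- If $x\notin\mathcal X$, it is $(-\xi,0,\xi^\top x)$, where $\xi\ne0$ satisfies $\xi^\top x'\le\xi^\top x$ for all $x'\in\mathcal X$.
- If $x\in\mathcal X$ and $F(x)>t$, it is $(-\xi,1,\xi^\top x-t)$, where $\xi\in\partial F(x)$.

In each case $g^\top w\le0$, and $g^\top u\ge0$ for all $u\in\mathcal C$.

> **Algorithm 1: single-tree algorithm for (SIP)**
>
> **Input:** level $\sigma\in\mathbb R$, accuracy $\epsilon\in(0,1]$, integer budget $S\ge3$. Set $q=10^{-6}/(d\ln S)^2$, $A=I_d$, $z=0$. The list $\mathcal L$ of leaves initially contains the root.
>
> **Step 1.** For $s=1,\dots,S$:
>
> (a) While $w=A^{-1}z\notin\mathcal C$, apply a domain cut. Then write $w=w_d(x^s,t_s,1)$.
>
> (b) With probability $q$, apply the *objective cut* $(0,-1,t_s)$ and skip (c).
>
> (c) Draw a position $i$ of $\mathcal L$ with probability proportional to $1/i$. Evaluate the node $v$ in this position at $x^s$, obtaining a subgradient $\xi$. If $U_v(x^s)>\sigma+\epsilon$, apply the *node cut* $(-\xi,0,\xi^\top x^s)$, with any unit vector in place of $\xi$ if $\xi=0$. In that case, also *split* $v$: delete it from $\mathcal L$ and insert its children at the front.
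>
> **Step 2.** Let $J=d\lceil3\log_2S\rceil$. If $J|\mathcal L|>S$, stop without output. Let $I$ consist of the $\lceil S/200\rceil$ indices $s$ with the smallest $t_s$. Draw $J$ indices independently and uniformly from $I$. Evaluate every $v\in\mathcal L$ at the corresponding points $x^s$.
>
> **Step 3.** Let $C_v$ be the convex hull of the drawn points at which $U_v\le\sigma+\epsilon$. Return a point $\hat x\in\bigcap_{v\in\mathcal L}C_v$, if there is one.

Step 3 is a linear program with $O(S)$ variables. Like the IOA algorithm, it builds inner approximations from previously computed upper bounds.

**Lemma 2.** *Under Assumptions 1–2, for every $x^*\in\mathcal X$ there is a ball $\mathcal B$ as in Lemma 1 for which:*

- *no domain cut is false;*
- *a node cut at $v$ is false only if $U_v(x^*)>\sigma$;*
- *an objective cut at step $s$ is false only if $t_s\le F(x^*)+\epsilon$.*

*Proof.* See Appendix A.2. ∎

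At most $S$ cuts are therefore false. By Lemma 1, the loops in Step 1(a) terminate, and at most $2d(4S+10dL)$ cuts are applied in total. Each takes $O(m^2)$ arithmetic operations.

Step 1(c) favors recently created leaves, in the spirit of the move-to-front rule [18] and of mixing past posteriors [19]. As a result, no branch is violated at many more steps than there are splits.

**Lemma 3.** *Let $N$ be the number of splits. Under Assumptions 1–2, with probability at least $1-6/S^2$, every node $v$ of the final list satisfies*

$$\big|\{s\le S:U_v(x^s)>\sigma+\epsilon\}\big|\le40(N+1)\ln^2S .$$

*Proof.* See Appendix A.3. ∎

### 2.3 Number of node evaluations

The two factors of $m$ below have different sources. Each false cut costs $O(m)$ further cuts (Lemma 1). Helly's theorem then requires about $m$ times more steps than splits (Lemma 3). We have not optimized the constants.

**Theorem 4.** *Under Assumptions 1–2, Algorithm 1 makes at most $2S$ node evaluations. Any returned point satisfies $\hat x\in\mathcal X$ and $\phi(\hat x)\le\sigma+\epsilon$. Moreover, let $x^*\in\mathcal X$ and $T=T_\sigma(x^*)$ satisfy*

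$$S\ \ge\ 10^9\,d^2\,(T+dL+\ln S)\ln^2S .\tag{2}$$

*Then, with probability at least $1-1/S$, the algorithm returns a point with $F(\hat x)\le F(x^*)+\epsilon$.*

*Proof.* Steps 1 and 2 each make at most $S$ evaluations. By convexity, $U_v(\hat x)\le\sigma+\epsilon$ for all $v\in\mathcal L$. The cells of $\mathcal L$ cover $\mathcal Y$, so $\phi(\hat x)\le\sigma+\epsilon$.

Now assume (2) and set $k=qS$, so that

$$k\ge1000\,(T+dL+\ln S).\tag{3}$$

Let $S_0=\lceil S/200\rceil$, and call step $s$ *good* if $t_s\le F(x^*)+\epsilon$. We use the following Chernoff bounds for a binomial variable $Z$ with mean at most $\mu$:

- $\Pr(Z\ge2\mu)\le e^{-\mu/3}$;
- $\Pr(Z\ge\tau)\le2^{-\tau}$ for $\tau\ge6\mu$;
- $\Pr(Z\le\mu/2)\le e^{-\mu/8}$ if the mean equals $\mu$.

**Three events.** Consider the following events.

- (E1) The number of objective cuts lies in $[k/2,2k]$.
- (E2) At most $k/80$ objective cuts occur in the first $S_0$ good steps, or in all good steps if there are fewer.
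- (E3) The conclusion of Lemma 3 holds.

Event (E1) fails with probability at most $2e^{-k/8}$. Whether a step is good is decided before its coin is tossed, and $qS_0\le k/160$. Hence (E2) fails with probability at most $e^{-k/480}$. By (3), all three events hold with probability at least $1-9/S^2$. We assume that they do.

**The tree is small.** Each node gives at most one cut. By Lemma 2, at most $T/2$ node cuts are false, so at most $T/2+2k$ cuts are false in total. Lemma 1 with $p=d$ and (3) give

$$|\mathcal L|=N+1\le2d(2T+8k+10dL)+1\le17dk .\tag{4}$$

It follows that $J|\mathcal L|\le102\,d^2qS\ln S\le S$, so the algorithm does not stop in Step 2.

**Many steps are good.** Suppose that fewer than $S_0$ steps are good. By (E2) and Lemma 2, at most $T/2+k/80$ cuts are false. All objective cuts lie in one two-dimensional subspace. By Lemma 1 with $p=2$, their number is at most

$$4\,(2T+k/20+10dL)\le0.24\,k .$$

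This contradicts (E1). Hence every step in $I$ is good, and $F(x^s)\le t_s\le F(x^*)+\epsilon$ for all $s\in I$.

**The sets $C_v$ intersect.** By (E3) and (4), each $v\in\mathcal L$ has $U_v(x^s)>\sigma+\epsilon$ for at most

$$680\,dk\ln^2S=680\cdot10^{-6}\,S/d\le S_0/(6d)$$

indices $s$. The probability that at least $J/d$ of the $J$ draws fall on such indices is at most $2^{-J/d}\le S^{-3}$. So, with probability at least $1-S^{-2}$, every leaf rejects fewer than $J/d$ draws.

Any $m+1$ leaves then reject fewer than $J$ draws together, so their sets $C_v$ share a point. By Helly's theorem in $\mathbb R^m$, all the sets $C_v$ share a point. The returned point is a convex combination of points $x^s$ with $s\in I$, so $F(\hat x)\le F(x^*)+\epsilon$. The total failure probability is at most $10/S^2\le1/S$. ∎

The value of $T$ need not be known. We run Algorithm 1 with $S=4,8,16,\dots$ and keep the returned point with the smallest objective. For every $x^*$ with finite $T=T_\sigma(x^*)$, condition (2) is met after

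$$O\big(m^2(T+mL)\log^2(mTL)\big)\tag{5}$$

node evaluations. This is an anytime guarantee: the feasibility bound is certified, but we do not claim a stopping test for optimality.

**Corollary 5.** *Under Assumptions 1–2, let $x^*$ be an optimal solution of (SIP), and let $T=T_\epsilon(x^*)$ be finite. After (5) node evaluations, each of the following holds with probability at least $0.99$.*

1. *With $\sigma=\epsilon$, the point kept satisfies $\phi(\hat x)\le2\epsilon$ and $F(\hat x)\le F(x^*)+\epsilon$.*
2. *Suppose that $U_{\rm root}(\bar x)\le-\gamma$ for some $\bar x\in\mathcal X$ and $\gamma\ge\epsilon$. With $\sigma=-\epsilon$, the point kept is feasible and satisfies $F(\hat x)\le F(x^*)+(1+4/\gamma)\epsilon$. The algorithm does not need to know $\bar x$.*

*Proof.* The first claim follows directly from Theorem 4. For the second, let $\theta=2\epsilon/(\gamma+\epsilon)$ and $x'=(1-\theta)x^*+\theta\bar x$. If $U_v(x^*)\le\epsilon$, then $U_v(x')\le(1-\theta)\epsilon-\theta\gamma=-\epsilon$. Hence $T_{-\epsilon}(x')\le T$. Also $F(x')\le F(x^*)+2\theta\le F(x^*)+4\epsilon/\gamma$. Apply Theorem 4 to $x'$. ∎

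### 2.4 QCQP and Lipschitz separation problems

In the QCQP setting of [1], $G(x,y)$ is linear in $x$ and quadratic in $y$, and $\mathcal Y$ is a bounded set defined by quadratic inequalities. Bisect a bounding box of $\mathcal Y$ along longest edges. Let $U_v(x)$ be the value of the trace-bounded Shor relaxation used in [1], with the lifted box constraints of $v$ and of its ancestors added.

The feasible set of this Semidefinite Program (SDP) is bounded, independent of $x$, and shrinks along branches. Assumption 2 therefore holds after rescaling, and a node evaluation is one SDP. The Slater condition imposed in [1] for the IOA algorithm gives the hypothesis of Corollary 5(2) for small $\epsilon$. Under Assumption 1, we thus obtain a feasible near-optimal point with (5) SDPs in total, where $T=T_\epsilon(x^*)$.

As a second example, let $\mathcal Y=[0,1]^n$. Suppose that $G$ is $1$-Lipschitz in $x$ and $\Lambda$-Lipschitz in $y$ for the $\ell_1$ norm. Bisect the coordinates cyclically, and let $U_v(x)=G(x,c_v)+\Lambda r_v$, where $c_v$ is the center of the cell and $r_v$ is its $\ell_1$ radius. Assumption 2 holds, and a node evaluation is one first-order evaluation of $G$.

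A cell of depth $j$ has volume $2^{-j}$ and radius $r_v\le n2^{-j/n}$. If $x^*$ is feasible and $U_v(x^*)>\epsilon$, every $y$ in the cell satisfies $2^j<\big(2n\Lambda/(\epsilon-G(x^*,y))\big)^n$. Summing over depths and integrating gives

$$T_\epsilon(x^*)\le1+4\int_{\mathcal Y}\Big(\frac{2n\Lambda}{\epsilon-G(x^*,y)}\Big)^n\,dy .$$

When $\phi(x^*)=0$, this is, up to a constant factor, the integral that governs the certified maximization of the single function $G(x^*,\cdot)$ in [12].

## 3 Lower bounds on the number of node evaluations

In this section, an algorithm knows $\mathcal X$, $F$ and the shape of the tree. It learns about the constraints only through node evaluations, with a subgradient oracle that is part of the instance. It may evaluate nodes in any order, and it does not have to certify its output. Both constructions use

$$F=0,\qquad\mathcal X=\{x\ge0:\ \tfrac12\le\textstyle\sum_jx_j\le1\},$$

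which satisfy Assumption 1 with $r=1/(4m)$. We write $[m]=\{1,\dots,m\}$ and $x(H)=\sum_{j\in H}x_j$.

### 3.1 Dependence on the dimension

**Theorem 6.** *Let $m,\ell,b$ be powers of two with $4\le\ell\le m$, $b\ge\log_2m$ and $m^2b\le e^{m/26}$. Let $\kappa=\lceil3\ln(m^2b)\rceil$ and $0<\epsilon\le m^{-2\ell-4}$. For every randomized algorithm making at most $m\ell b/500$ node evaluations, there is an instance satisfying Assumptions 1–2, with $G$ linear in $x$, such that:*

- *an optimal solution $x^*$ has $T_0(x^*)\le4\kappa b$;*
- *the algorithm returns $\hat x\in\mathcal X$ with $\phi(\hat x)\le\epsilon$ with probability at most $1/100$.*

With $T=4\kappa b$, the lower bound is $\Omega(m\ell T/\log(mT))$. The choices $\ell=m$ and $\ell=4$ give the two bounds announced in the Introduction.

The construction has $\ell$ levels of constraints, hidden among $mb$ nodes. As in Nemirovski's chain constructions [20], a level stays invisible until the earlier ones are found. An additional family of constraints prevents the algorithm from searching at sparse points, where few nodes would matter.

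*Proof.* We draw a random instance and bound the success probability of a deterministic algorithm. The theorem then follows by averaging. The hypotheses imply $m\ge512$ and $\kappa\le m/2$.

**The instance.** Draw a uniform permutation $\pi$ of $[m]$ and independent uniform labels $\beta_1,\dots,\beta_m\in[b]$. Let $h=m/\ell$, which divides $m/4$. The *level* of a position $i\in[m]$ is $\lceil i/h\rceil$. Define

$$K=\{\pi(i):i>m-\kappa\},\qquad P_i=\{\pi(i'):i'\text{ has a lower level than }i\}.$$

Take a complete binary tree whose terminal nodes are the pairs $(j,\beta)\in[m]\times[b]$, in lexicographic order. Node $(j,\beta)$ carries the linear functions

$$x_j-x(H)\qquad\text{for all }H\subset[m]\text{ with }|H|=m/2\text{ and }H\cap K\ne\emptyset.$$

For $i\le m-\kappa$, node $(\pi(i),\beta_i)$ also carries the *special* function $x_{\pi(i)}-m\,x(P_i)$.

The finite set $\mathcal Y$ indexes all these functions, and $G(\cdot,y)$ is the function indexed by $y$, divided by $m^2$. The cell of a node consists of the functions carried at or below it. At a terminal node, $m^2U_v$ is the maximum of the functions carried. At an inner node, $m^2U_v(x)$ is the maximum of $x_j$ over the terminal nodes $(j,\beta)$ below it. Since $x\ge0$ on $\mathcal X$, Assumption 2 holds.

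Let $x^*$ equal $1/\kappa$ on $K$ and $0$ elsewhere. All the linear functions are nonpositive at $x^*$, so $x^*$ is optimal. Only proper ancestors of nodes $(j,\beta)$ with $j\in K$ have a positive bound at $x^*$. Hence $T_0(x^*)\le1+2\kappa(\log_2m+b-1)\le4\kappa b$.

**Nearly feasible points reveal $K$.** Let $H(x)$ be the index set of the $m/2$ smallest coordinates of $x$, with ties broken by index. We claim that, for $x\in\mathcal X$,

$$\phi(x)\le\epsilon\ \Longrightarrow\ H(x)\cap K=\emptyset.\tag{6}$$

Let $\epsilon'=m^{-2\ell-2}$. Let $\mu_\lambda$ be the sum of $x_{\pi(i)}$ over the positions $i\le m-\kappa$ of level at most $\lambda$. The special constraints give

$$\mu_\lambda\le\mu_{\lambda-1}+h(\epsilon'+m\mu_{\lambda-1}),\qquad\mu_0=0.$$

Since $h\le m/4$, induction gives $\mu_\lambda\le m^{2\lambda}\epsilon'$. So the coordinates outside $K$ sum to at most $m^{-2}$. There are at least $m/2$ of them, and therefore $x(H(x))\le m^{-2}$.

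If $H(x)$ met $K$, a largest coordinate $x_j$ would give $m^2\phi(x)\ge x_j-x(H(x))\ge1/(2m)-m^{-2}>\epsilon'$. This proves (6).

**An auxiliary oracle.** At an inner node, the oracle uses the first maximizing coordinate, so its answer does not depend on the instance. At a query $(j,\beta,x)$, call $x'\mapsto x'_j-x'(H(x))$ the *default* function. The oracle answers with the default function whenever that function is carried by the node and attains the maximum. Otherwise it answers with the special function if that attains the maximum, and with any maximizing function if not.

Suppose that the special function of position $i$ is strictly larger than the default function at $x$. Then $m\,x(P_i)<x(H(x))\le\frac m2\max_{j\in H(x)}x_j$, and hence

$$P_i\subset H(x).\tag{7}$$

The *auxiliary oracle* agrees with the true one at inner nodes. At terminal nodes it answers with the default function, with one exception. If the node is $(\pi(i),\beta_i)$ with $i\le m/4$, and its special function is strictly larger at $x$, it answers with the special function. We call this a *hit at position $i$*.

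For $i>m/4$, the set $P_i$ contains $\pi(1),\dots,\pi(m/4)$. By (7), the two oracles therefore agree at $x$ unless

$$\text{(A)}\quad H(x)\cap K=\emptyset,\qquad\text{or}\qquad\text{(B)}\quad\{\pi(1),\dots,\pi(m/4)\}\subset H(x).$$

Let $Q=\lfloor m\ell b/500\rfloor$. Run the algorithm against the auxiliary oracle, and regard its output as point number $Q+1$. By (6), it can succeed against the true oracle only if one of these $Q+1$ points satisfies (A) or (B). Fix $t\le Q+1$.

**Probability of (A).** The auxiliary run depends only on the pairs $(\pi(i),\beta_i)$ with $i\le m/4$. Given these, $K$ is a uniform $\kappa$-subset of the other $3m/4$ indices. At most $m/2$ of those indices lie outside $H(x)$. So point number $t$ satisfies (A) with probability at most $(2/3)^\kappa\le1/(m^2b)$.

**Probability of (B).** We say that a hit at position $i$ *exposes* $i$ and all positions of lower level. The *pattern* of the run is the list $(t_1,i_1),\dots,(t_n,i_n)$ of times and positions of those hits before time $t$ whose position was not yet exposed. These positions are distinct and their levels are nondecreasing. There are thus at most $\binom Qn\binom{m/4}nh^n$ patterns of length $n$.

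Fix a pattern, and simulate the run under the hypothesis that it occurs. We reveal $(\pi(i),\beta_i)$ when the pattern exposes $i$, and we reveal the remaining positions $i\le m/4$ at time $t$. The simulated answers depend only on revealed data. If the pattern occurs and (B) holds at time $t$, the simulation is the auxiliary run, and each of the $m/4$ positions passes a test when it is revealed:

- for $i\in\{i_1,\dots,i_n\}$, the pair $(\pi(i),\beta_i)$ equals the node being queried;
- for any other $i$, the index $\pi(i)$ belongs to $H(x)$, where $x$ is the current point. This follows from (7) or from (B).

Given the data revealed earlier, the current query is fixed, $\pi(i)$ is uniform on more than $3m/4$ indices, and $\beta_i$ is an independent uniform label. The two kinds of test are thus passed with conditional probabilities at most $4/(3mb)$ and $2/3$. Summing over patterns, the probability of (B) at time $t$ is at most

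$$\sum_n\frac1{n!}\Big(\frac{16Qh}{mb}\Big)^n\binom{m/4}n\Big(\frac1{12}\Big)^n\Big(\frac23\Big)^{m/4-n}\le\exp\Big(\frac{16Q}{\ell b}\Big)\Big(\frac34\Big)^{m/4}\le e^{-m/26}\le\frac1{m^2b}.$$

The first inequality bounds the last three factors by $(1/12+2/3)^{m/4}$. The second uses $16Q/(\ell b)\le0.032\,m$ and $\frac14\ln\frac43>0.0719$.

Since $Q+1\le m^2b/250$, the success probability is at most $2(Q+1)/(m^2b)\le1/125$. ∎

### 3.2 Branching rules that depend on the decision vector

We now drop the fixed tree. Let $\mathcal Y\subset\{0,1\}^m$. Every partial assignment $v$ of $y$ has a bound $U_v$, which the algorithm may evaluate. These bounds are valid, convex and $1$-Lipschitz (or $-\infty$), and they do not increase when more variables are fixed.

**Theorem 7.** *Let $k\ge2$ and $m=8k^2$. For every randomized algorithm making at most $2^k/(4k+4)$ node evaluations, there is such an instance, with $G$ affine in $x$, for which:*

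- *branching on a free variable $y_j$ with the largest $x_j$ proves $\phi(x^*)\le0$ at an optimal solution $x^*$ with $2k+1$ nodes;*
- *the algorithm returns $\hat x\in\mathcal X$ with $\phi(\hat x)\le1/(2km)$ with probability at most $1/2$.*

*Proof.* Draw a uniformly random $k\times k$ array of distinct elements of $[m]$. Let $B_1,\dots,B_k$ be its rows and $K$ its first column. Let $\mathcal Y$ consist of the indicator vectors of the rows, and let $G(x,y)=(1/k-x^\top y)/m$.

Suppose that $v$ fixes the variables of $Z$ to $0$ and those of $O$ to $1$. Call $Z$ *blocking* if $K\subset Z$, or if $|Z|\ge m/2$ and $Z$ meets every row. In both cases the cell is empty, and we set $U_v=-\infty$. Otherwise we set $U_v(x)=(1/k-x(O))/m$. These bounds have the required properties.

Let $x^*$ equal $1/k$ on $K$ and $0$ elsewhere. The stated rule branches on the elements of $K$ in turn. Each child that fixes a variable to $1$ has bound $0$, and the last remaining child has a blocking set $Z$. This uses $2k+1$ nodes.

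As before, we may assume that the algorithm is deterministic. Run it against the auxiliary oracle that treats $Z$ as blocking exactly when $|Z|\ge m/2$. This run does not depend on the array. At a given query, the true answer differs only in two cases:

- $|Z|<m/2$ and $K\subset Z$, which has probability at most $2^{-k}$;
- $|Z|\ge m/2$ and $Z$ misses a row, which has probability at most $k2^{-k}$.

The two runs therefore differ with probability at most $1/4$. The auxiliary output satisfies $\mathbb E\,\hat x(B_1)\le k/m$, while success requires $\hat x(B_1)\ge1/(2k)$. By Markov's inequality, this has probability at most $2k^2/m=1/4$. ∎

## 4 Conclusion

With a fixed branching tree and convex, monotone, Lipschitz node bounds, a convex SIP problem can be solved with $\tilde O(m^2)$ times the node evaluations that verify its solution, plus an additive term $\tilde O(m^3\log(1/\epsilon))$. Hard separation problems at other points never have to be solved. In the node-evaluation model, the factor $m^2$ is optimal up to logarithms at exponentially small accuracy, and no polynomial factor is possible against branching rules that depend on $x$.

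Two questions remain open. For polynomially small $\epsilon$, we only know that the optimal factor lies between $m$ and $m^2$, up to logarithms. It would also be useful to know which $x$-dependent branching rules, combined with explicit SDP bounds, escape Theorem 7.

## Appendix A

### A.1 Proof of Lemma 1

Let $M$ be the number of cuts. Let $A_j,z_j$ be the state after $j$ cuts, and let $a_j$ be the next normalized cut. Thus $a_j^\top A_j^{-1}a_j=1$ and $a_j^\top A_j^{-1}z_j\le0$. Since $A_{j+1}\succeq A_j$, induction gives

$$z_{j+1}^\top A_{j+1}^{-1}z_{j+1}\le z_{j+1}^\top A_j^{-1}z_{j+1}\le(1-\eta^2)^2+\eta^2\le1 .$$

Let $\lambda$ be the largest eigenvalue of $A_M$, with unit eigenvector $e$. Choose $u=u^\circ\pm\varrho e\in\mathcal B$ with $|u^\top e|\ge\varrho$. Define

$$n_j=\sqrt{u^\top A_ju},\qquad\rho_j=\frac{a_j^\top u}{n_j},\qquad\zeta_j=\frac{z_j^\top u}{n_j},\qquad W=\sum_{j<M}\rho_j^2 .$$

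By the Cauchy–Schwarz inequality, $|\rho_j|\le1$ and $|\zeta_j|\le1$. The update (1) gives

$$n_{j+1}^2=n_j^2(1+\eta\rho_j^2),\qquad\zeta_{j+1}\sqrt{1+\eta\rho_j^2}=(1-\eta^2)\zeta_j+\eta\rho_j .$$

The second identity implies $\eta\rho_j\le\zeta_{j+1}-\zeta_j+\eta\rho_j^2/2+\eta^2$. Summing, we obtain $\sum_j\rho_j\le1/\eta+W/2+\eta M$.

We have $\rho_j\ge\rho_j^2$ if the cut is not false, and $\rho_j\ge\rho_j^2-2$ in any case. Hence $\sum_j\rho_j\ge W-2E$, and

$$W\le4E+2/\eta+2\eta M .$$

The first identity gives $\ln(n_M^2/n_0^2)\le\eta W$. Moreover, $n_M^2\ge\lambda\varrho^2$ and $n_0\le\|u^\circ\|+\varrho$. So $\ln\lambda\le\eta W+2(L-1)$. With $B=4E+10dL$, this yields

$$\eta^{-1}\ln\lambda\le B+0.4\,M/d .\tag{8}$$

Now let $V$ be a subspace of dimension $p$ containing $M_V$ of the cuts. Let the columns of $P$ be an orthonormal basis of $V$, and let $D_j=P^\top A_j^{-1}P$. These matrices are nonincreasing, and $D_0=I_p$. If $a_j=P\alpha$, then $\alpha^\top D_j\alpha=1$, and the Sherman–Morrison formula gives

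$$D_{j+1}=D_j-\frac{\eta}{1+\eta}D_j\alpha\alpha^\top D_j,\qquad\det D_{j+1}=\frac{\det D_j}{1+\eta}.$$

Therefore $1/\lambda\le\lambda_{\min}(D_M)\le(1+\eta)^{-M_V/p}$. Since $\ln(1+\eta)\ge0.9\,\eta$, inequality (8) becomes

$$0.9\,M_V/p\le B+0.4\,M/d .$$

Taking $V=\mathbb R^d$ gives $M\le2dB$. Substituting this back gives $M_V\le2pB$ for every $V$. ∎

### A.2 Proof of Lemma 2

Let $x^\circ$ be the center of a ball of radius $r$ in $\mathcal X$. Set

$$x'=(1-\epsilon/8)x^*+(\epsilon/8)x^\circ,\qquad t'=F(x^*)+\epsilon/2 .$$

Every $(x,t)$ within distance $r\epsilon/8$ of $(x',t')$ satisfies

$$x\in\mathcal X,\qquad\|x-x^*\|\le3\epsilon/8,\qquad F(x)\le t\le F(x^*)+\epsilon .\tag{9}$$

Let $\mathcal B$ have center $u^\circ=(x',t',1)$ and radius $\varrho=r\epsilon/24$. Since $\|u^\circ\|\le\sqrt5$, we have $\ln(1+\|u^\circ\|/\varrho)\le L-1$.

Each $u\in\mathcal B$ has $u_d\ge1-\varrho>0$ and

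$$\|u/u_d-u^\circ\|\le\frac{\varrho\|u^\circ\|}{1-\varrho}\le3\varrho .$$

Thus $u$ is a positive multiple of some $(x,t,1)$ satisfying (9). In particular $\mathcal B\subset\mathcal C$, so no domain cut is false.

Consider a node cut at $v$ with $U_v(x^*)\le\sigma$. By (9), $U_v(x)\le\sigma+3\epsilon/8<U_v(x^s)$. The subgradient inequality gives $\xi^\top(x^s-x)>0$. Hence $\xi\ne0$, and the cut is not false.

Finally, if $t_s>F(x^*)+\epsilon$, then $t_s-t>0$ by (9), so the objective cut at step $s$ is not false. ∎

### A.3 Proof of Lemma 3

At most $2S+1$ nodes enter the list, and we identify them by their order of creation. For such a node $u$ and an integer $\ell\le S+1$, call step $s$ an *$\ell$-trial for $u$* if both of the following hold after Step 1(a):

- $u$ is in the list, at a position at most $2\ell$;
- $U_u(x^s)>\sigma+\epsilon$.

This is decided before the random choices of step $s$. At that time the list has at most $S$ elements, and $\sum_{i\le S}1/i\le2\ln S$. So at each $\ell$-trial, conditionally on the past, $u$ is split with probability at least

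$$\frac{1-q}{4\ell\ln S}\ge\frac1{8\ell\ln S}.$$

A node that has been split has no further trial. The probability that $u$ has more than $\lceil32\,\ell\ln^2S\rceil$ $\ell$-trials is therefore at most $S^{-4}$. There are at most $6S^2$ pairs $(u,\ell)$. Hence, with probability at least $1-6/S^2$, every $u$ has at most $40\,\ell\ln^2S$ $\ell$-trials, for every $\ell\le S+1$. We assume that this holds.

Let $\ell_u$ be one plus the number of splits of other nodes made while $u$ is in the list. The node $u$ enters at position $1$ or $2$, and each such split moves it back by at most two places. Its position thus never exceeds $2\ell_u$.

Let $v$ be in the final list, and let $u_0,\dots,u_h=v$ be the path from the root to $v$. At each step, exactly one $u_i$ is in the list. Every split is either a split of this $u_i$ or is counted in $\ell_{u_i}-1$, so $\sum_i\ell_{u_i}=N+1$.

If $U_v(x^s)>\sigma+\epsilon$, then by monotonicity the node $u_i$ in the list at step $s$ also has $U_{u_i}(x^s)>\sigma+\epsilon$. Step $s$ is then an $\ell_{u_i}$-trial for $u_i$. The number of such steps is at most $\sum_i40\,\ell_{u_i}\ln^2S=40(N+1)\ln^2S$. ∎
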